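# The largest gain from affine penalty weights in unbalanced multivariate layouts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beran's [*IMS Collections* **9** (2013) 33–46] affinely weighted penalized least squares estimator fits $d\ge2$ responses jointly by attaching a $d\times d$ weight matrix to each penalty. This paper asks by what factor the best such fit can reduce quadratic risk below that of the best $d$ separate fits. The setting is a complete layout with $k_0$ nominal covariates and i.i.d. errors, in which the largest cell count is at most $\omega$ times the smallest. In balanced designs the supremum of the factor is $d$. In general it has exact order $d(1+\omega/d)^{1/3}$ when $k_0=1$ and $d(1+\omega/d)^{1/2}$ when $k_0\ge2$, with constants that depend only on $k_0$. The second upper bound also covers ordinal covariates. When the columns of the mean matrix are i.i.d. with mean zero, the supremum is $1$ in balanced or one-way layouts and has exact order $\omega^{1/3}$ when $k_0\ge3$, uniformly in $d$. For such columns and $k_0=2$, we show only that its order lies between $\omega^{1/4}$ and $\omega^{1/3}$. Minimizing estimated risk attains each of these gains asymptotically when the layout is repeated along one further nominal covariate.

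*AMS subject classifications:* Primary 62J07; secondary 62H12, 62J10.

*Keywords and phrases:* unbalanced design, oracle risk, relative efficiency, noncommuting weights.

## 1. Introduction

Consider the multivariate linear model

$$Y=CM+E. \tag{1.1}$$

The rows of the $p\times d$ matrix $M$ are the mean vectors at the $p$ cells of a $k_0$-way layout. The incidence matrix $C$ assigns observations to cells. The entries of $E$ are i.i.d. with mean $0$ and variance $1$. The design is complete, so the cell counts in $D=C'C=\mathrm{diag}(n_1,\dots,n_p)$ are positive. It has *imbalance at most* $\omega$ if $\max n_i\le\omega\min n_i$.

Beran [5] estimates $M$ by penalized least squares (PLS), with one penalty for each term in the MANOVA decomposition and one $d\times d$ weight matrix for each penalty. He shows that weights chosen by the data from a bounded set do asymptotically as well as the best weights in that set. This leaves open how much the best weights achieve. An obvious competitor applies univariate PLS to each column of $Y$, with its own scalar weights. *How large can the ratio of the best separate risk to the best joint risk be?*

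One might expect the answer to be $d$, the value of averaging $d$ responses that have the same mean. One might also expect the ratio to be $1$ for independent responses. Both expectations are correct in balanced designs, and both fail in unbalanced ones. The table gives the supremum of the ratio for nominal covariates and $d\ge2$. The symbol $\asymp$ means equality up to positive factors that depend only on $k_0$.

| Layout | Fixed $M$ | Columns of $M$ i.i.d. with mean zero |
|---|---|---|
| balanced | $=d$ | $=1$ |
| $k_0=1$ | $\asymp d(1+\omega/d)^{1/3}$ | $=1$ |
| $k_0=2$ | $\asymp d(1+\omega/d)^{1/2}$ | order between $\omega^{1/4}$ and $\omega^{1/3}$ |
| $k_0\ge3$ | $\asymp d(1+\omega/d)^{1/2}$ | $\asymp\omega^{1/3}$ |

The upper bounds do not restrict the number of cells, the size of the means, or the size of the weights.

Sections 2 and 3 define the estimators and collect risk bounds. Section 4 treats arbitrary means, and Sections 5 and 6 treat i.i.d. columns. Section 7 passes from oracle weights to adaptive weights. Section 8 notes what remains open.

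## 2. Joint and separate penalized least squares estimators

Let $\{Q_s\colon s\in\mathcal S\}$ be $K$ positive semidefinite $p\times p$ penalty matrices, and let $N=\{N_s\}$ be positive semidefinite $d\times d$ weights. With $|\cdot|$ the Frobenius norm, the PLS estimator $\hat M(N)$ minimizes

$$|Y-CM|^2+\sum_s|Q_s^{1/2}MN_s^{1/2}|^2. \tag{2.1}$$

The penalties are *orthogonal* if $Q_sQ_t=0$ for $s\ne t$. The tensor-product penalties of [5] are orthogonal, whether the covariates are nominal or ordinal.

In a *nominal layout*, $s$ runs through the $K=2^{k_0}$ subsets of $\{1,\dots,k_0\}$ and $Q_s$ is the MANOVA projection $P_s$. This projection centers over each covariate in $s$ and averages over each of the others. The $P_s$ sum to $I_p$.

Put $m=\mathrm{vec}(M)$, $\tilde D=I_d\otimes D$ and

$$Q(N)=\sum_sN_s\otimes Q_s,\qquad S(N)=\big[I+\tilde D^{-1/2}Q(N)\tilde D^{-1/2}\big]^{-1}. \tag{2.2}$$

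The matrix $M$ may be fixed, or random with finite second moments and independent of $E$. Write $\|X\|^2=\mathrm E|X|^2$, and let $\langle\cdot,\cdot\rangle$ be the associated inner product. The risk $\mathrm E|C\hat M(N)-CM|^2$ is the sum of the variance and the squared bias,

$$V(N)=\operatorname{tr}S(N)^2,\qquad B(N,M)=\big\|(I-S(N))\tilde D^{1/2}m\big\|^2. \tag{2.3}$$

For scalar weights $\lambda=\{\lambda_s\}$, the quantities $Q(\lambda)$, $S(\lambda)$ and $V(\lambda)$ refer to one response. The quantity $B(\lambda,M)$ is summed over the columns $M^{(j)}$ of $M$. The *joint* and *separate oracle risks* are

$$r_{joint}=\inf_N\,[V(N)+B(N,M)],\qquad r_{sep}=\sum_{j=1}^d\inf_\lambda\,[V(\lambda)+B(\lambda,M^{(j)})]. \tag{2.4}$$

The weights here are non-random. The second quantity is the first with every $N_s$ restricted to be diagonal. Both are positive when $\|M\|>0$, and $r_{sep}/r_{joint}\ge1$ is then called the *gain*.

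For $d\ge2$, let $G_{k_0}(d,\omega)$ be the supremum of the gain over nominal $k_0$-way layouts of imbalance at most $\omega$ and over fixed $M\ne0$. Define $G^{iid}_{k_0}(d,\omega)$ in the same way, but over $M$ whose columns are i.i.d. with mean zero.

Both suprema are nondecreasing in $k_0$. Indeed, add a covariate with two levels, repeat the counts, and place $M/\sqrt2$ at each level. The normalized sum and difference of the two levels are fitted with disjoint sets of weights. The sum reproduces the original problem, and the difference has oracle risk zero.

Joint shrinkage of several responses goes back to Efron and Morris [10] and Brown and Zidek [8]; see also Breiman and Friedman [7]. The separate fits are the univariate estimators of Beran [2, 3]. For balanced nominal layouts, Beran [4] found the joint oracle in closed form. The first row of the table is elementary and serves as a baseline.

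The closest earlier comparison is by Solnon [12], who studied the multi-task and single-task oracle risks of the kernel ridge estimators of Solnon, Arlot and Bach [13]. He used one kernel, simultaneously diagonalizable weights, polynomial decay conditions and particular configurations of the tasks. The risk then splits into univariate terms in a fixed basis. In an unbalanced layout $D$ need not commute with the penalties, and that splitting is unavailable. I know of no earlier bounds on the gain in terms of imbalance.

## 3. Bias and variance

Replacing $(D,N,M)$ by $(D/c,N/c,c^{1/2}M)$ leaves (2.3) unchanged. We therefore assume $I\le D\le\omega I$.

Let $F=\mathrm E[\hat M(N)\mid M]$, $R=M-F$ and $W=DR$. The normal equations give

$$\sum_sQ_sFN_s=W. \tag{3.1}$$

With $B=B(N,M)$,

$$\|D^{1/2}R\|^2=\|D^{-1/2}W\|^2=B,\qquad \|R\|^2\le B,\qquad\|W\|^2\le\omega B. \tag{3.2}$$

The first lemma bounds the bias through an approximate solution of the normal equations.

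**Lemma 3.1.** *If the random vectors $u,\beta,z$ satisfy $Q(N)u=\beta+Q(N)^{1/2}z$, then*

$$B(N,M)^{1/2}\le\|\tilde D^{1/2}(m-u)\|+\|\tilde D^{-1/2}\beta\|+\tfrac12\|z\|.$$

*Proof.* Write $S=S(N)$. Then $0\le S\le I$ and $(I-S)\tilde D^{1/2}u=S\tilde D^{-1/2}Q(N)u$. The product of $S\tilde D^{-1/2}Q(N)^{1/2}$ with its transpose is $S(I-S)\le I/4$. Apply the triangle inequality. □

The eigenvalues of $S(N)$ are the Courant–Fischer minimax values of the quotient

$$\frac{f'\tilde Df}{f'\tilde Df+f'Q(N)f}. \tag{3.3}$$

Bhatia [6, Chapter III] gives this principle and the inequalities of Weyl and Cauchy used below.

**Lemma 3.2.**

(a) *$V(N)$ does not increase when $Q(N)$ increases, and $V(N/t)\le t^2V(N)$ for $t\ge1$.*

(b) *If $Q(N)$ is invertible and all but $h$ cells have $n_i\le n_*$, then $V(N)\le hd+n_*^2\operatorname{tr}Q(N)^{-2}$.*

(c) *In a nominal layout, $V(\lambda)\ge\operatorname{rank}(P_s)/(1+\lambda_s)^2$ for every $s$.*

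(d) *If the penalties are orthogonal and $\nu_s$ is the $l$-th smallest eigenvalue of $N_s$, then $V(\nu)\le K^3V(N)/l$.*

*Proof.* Part (a) is immediate from (3.3). For (b), the vectors that vanish at the exceptional cells form a subspace of codimension $hd$, on which (3.3) is at most $n_*|f|^2/f'Q(N)f$. For (c), the quotient is at least $1/(1+\lambda_s)$ on the range of $P_s$.

For (d), add $\epsilon I$ to each $N_s$. Also add to one penalty $\epsilon$ times the projection onto the common null space of the penalties. By continuity, it suffices to treat this perturbed case. Put

$$L_s=\nu_s^{-1}D^{1/2}Q_s^+D^{1/2},\qquad L=\tilde D^{1/2}Q(N)^{-1}\tilde D^{1/2}=\sum_s\nu_sN_s^{-1}\otimes L_s .$$

Let $n(L,x)$ count the eigenvalues of $L$ that exceed $x>0$. At least $l$ eigenvalues of $\nu_sN_s^{-1}$ are $1$ or more, so $n(L,x)\ge l\,n(L_s,x)$ for each $s$. Weyl's inequality gives

$$n\Big(K^{-1}\sum_sL_s,\,x\Big)\le\sum_sn(L_s,x)\le(K/l)\,n(L,x).$$

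Integrating against the derivative of $x^2/(1+x)^2$ yields $V(K\nu)\le(K/l)V(N)$. Now use (a). □

## 4. Arbitrary means

### 4.1. Upper bounds

**Theorem 4.1.** *Suppose that the penalties are orthogonal, the imbalance is at most $\omega$, and $d\ge2$. For every fixed or random $M$,*

$$r_{sep}\le3K^3\,d(1+\omega/d)^{1/2}\,r_{joint}. \tag{4.1}$$

*If the design is balanced, then $r_{sep}\le d\,r_{joint}$. In a nominal one-way layout,*

$$r_{sep}\le64\,d(1+\omega/d)^{1/3}\,r_{joint}. \tag{4.2}$$

*Proof.* Fix $N$, which by continuity may be taken positive definite. Write $V=V(N)$ and $B=B(N,M)$. Let $\nu_s$ be the smallest eigenvalue of $N_s$.

*The general bound.* The summands in (3.1) are orthogonal, and $|\nu_sQ_sF|\le|Q_sFN_s|$. Hence $\|Q(\nu)F\|^2\le\|W\|^2\le\omega B$. Fit every column with weights $\nu/t$, where $t\ge1$. Lemma 3.1 with $u=F$ and $z=0$, together with Lemma 3.2(a,d), gives

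$$r_{sep}\le dK^3t^2V+(1+\omega^{1/2}/t)^2B.$$

The choice $t^2=(1+\omega/d)^{1/2}$ proves (4.1).

*Balanced designs.* Here $D=I$. The matrix $I_d\otimes Q(\nu)$ commutes with $Q(N)$ and does not exceed it, so $B(\nu,M)\le B$. The eigenvalues of $Q(\nu)$, with multiplicity, occur among those of $Q(N)$, so $V(\nu)\le V$. Thus $r_{sep}\le dV+B$.

*One-way layouts.* Let $x=(1+\omega/d)^{1/3}$. If $V\le1/4$, then $S(N)\le I/2$. The zero estimator, a limit of separate fits, then has risk at most $4B$. If $V\ge p/x$, least squares has risk $dp\le dxV$. So assume $1/4<V<p/x$.

Write $P=P_{\{1\}}$, $N_1=N_{\{1\}}$ and $\nu_1=\nu_{\{1\}}$. Fit every column with weight $0$ on the overall mean and weight $\lambda=\nu_1x^{-1/2}$ on $P$.

Let $v$ be a unit eigenvector of $N_1$ for $\nu_1$. For a contrast $f$, the quotient (3.3) at $v\otimes f$ equals the univariate quotient at $f$ for the weights $(0,\nu_1)$. Contrasts have codimension one, so interlacing gives

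$$V(0,\lambda)\le xV(0,\nu_1)\le x(1+V)\le5xV. \tag{4.3}$$

Let $h$ be the number of cells with $n_i>\nu_1$. Contrasts supported on these cells have quotient at least $1/2$. Therefore $h\le4V+1\le8p/x$.

To bound the bias, put $X=\lambda WN_1^{-1}$. Then $\lambda PF=PX$ by (3.1), and $\|D^{-1/2}X\|^2\le B/x$. Let $\alpha_i=n_i/(n_i+\lambda)$ and $a=\sum\alpha_i$. With $\mathbf 1$ the vector of ones, define

$$u=F+\frac{(\mathbf 1-\alpha)\mathbf 1'X}{\lambda a},\qquad\beta=X-\frac{\alpha\mathbf 1'X}{a}.$$

The columns of $\beta$ sum to zero, so $\lambda Pu=P\beta=\beta$. By the Cauchy–Schwarz inequality,

$$\|D^{1/2}(u-F)\|^2=\|D^{-1/2}(\beta-X)\|^2=\frac{\|\mathbf 1'X\|^2}{a^2}\sum_i\frac{n_i}{(n_i+\lambda)^2}\le\frac Bx\cdot\frac{\sum n_i}{a(1+\lambda)}.$$

Now $\sum n_i\le(\nu_1+\lambda)a+h\omega$ and $a(1+\lambda)\ge p$. The right side is therefore at most

$$(B/x)(x^{1/2}+1+8\omega/x)\le9dxB.$$

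By Lemma 3.1, the total squared bias is at most $(2+6\sqrt{dx})^2B\le64dxB$. With (4.3), this proves (4.2). □

### 4.2. Layouts that attain the bounds

**Theorem 4.2.** *For $d\ge2$ and $\omega\ge1$, we have $G_{k_0}(d,1)=d$ and*

$$G_1(d,\omega)\asymp d(1+\omega/d)^{1/3},\qquad G_{k_0}(d,\omega)\asymp d(1+\omega/d)^{1/2}\quad(k_0\ge2).$$

*Proof.* Only the lower bounds remain. Take $D=I$ and $M=c\mu\mathbf 1'$, where every $P_s\mu\ne0$. The weights $N_s=b(I_d-\mathbf 1\mathbf 1'/d)$ with $b\to\infty$ show that $r_{joint}\le p$. With $p_s=\operatorname{rank}P_s$,

$$r_{sep}=d\sum_s\frac{p_sc^2|P_s\mu|^2}{p_s+c^2|P_s\mu|^2}\longrightarrow dp\qquad(c\to\infty).$$

This settles the balanced case and the range $\omega\le d$. From now on we may assume that $\omega\ge d$ is an integer.

Given univariate means $\mu_1,\mu_2$, put $\mu=\mu_1+\mu_2$. Let $M$ have $d-1$ columns equal to $\mu/\sqrt{d-1}$ and one column equal to $\mu_1-\mu_2$. An orthogonal transformation of the responses, which preserves $r_{joint}$, turns $M$ into $\sqrt2(\mu_1,\mu_2,0,\dots,0)$. Hence $r_{joint}$ is at most twice the sum of the univariate oracle risks of $\mu_1$ and $\mu_2$. On the other hand,

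$$r_{sep}\ge\inf_\lambda\,[(d-1)V(\lambda)+B(\lambda,\mu)]. \tag{4.4}$$

In both constructions below, $q$ is a positive integer and $\sigma^2=\omega/q$.

*One covariate.* Give cell $0$ the count $\omega$ and $q$ other cells the count $1$. Let $\mu_1$ equal $-\sigma$ at cell $0$ and vanish elsewhere, and let $\mu_2=\sigma\mathbf 1$. By Lemmas 3.1 and 3.2(b), setting both weights to $q^{1/2}$ gives risk at most $4$ at $\mu_1$. The oracle risk at $\mu_2$ is at most $1$.

Now fit $\mu$. If $\lambda_{\{1\}}\le1$, then $V(\lambda)\ge q/4$. Suppose that $\lambda_{\{1\}}>1$. The vector $R$ has one value $R_0$ at cell $0$ and one value $R_1$ elsewhere. If either exceeds $\sigma/4$ in absolute value, then $B(\lambda,\mu)\ge\omega/(16q)$.

Otherwise $\mathbf 1'F>0$, and summing (3.1) over the cells gives $\omega R_0+qR_1\ge0$. Differencing (3.1) gives

$$\sigma/2\le\lambda_{\{1\}}(F_1-F_0)=R_1-\omega R_0\le(q+1)R_1,$$

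so $B(\lambda,\mu)\ge qR_1^2\ge\omega/(16q^2)$. Thus (4.4) is at least $\min\{(d-1)q/4,\ \omega/(16q^2)\}$. Take $q=\lceil(\omega/d)^{1/3}\rceil$.

*Two covariates.* In a $2\times(q+1)$ layout, give the first two cells of row $1$ the count $\omega$ and all other cells the count $1$. Let $[a,b]$ denote the array with first column $(a,b)'$, second column $-(a,b)'$ and zeros elsewhere. These arrays form a plane that is invariant under $D$ and every $P_s$. On it, $P_{\{2\}}$ projects onto $[1,1]$ and $P_{\{1,2\}}$ projects onto $[1,-1]$.

Let $\mu_1=\sigma[2,1]$ and $\mu_2=\sigma[-2,0]$. Set every weight to $q^{1/2}$, except that $\lambda_{\{1,2\}}=3q^{1/2}$ for $\mu_1$. Then $Q(\lambda)\mu_1=\omega^{1/2}[3,0]$ and $Q(\lambda)\mu_2=\omega^{1/2}[-2,0]$. By Lemmas 3.1 and 3.2(b), both risks are at most $24$.

Now fit $\mu=\sigma[0,1]$. If $\lambda_{\{2\}}\le1$ or $\lambda_{\{1,2\}}\le1$, then $V(\lambda)\ge q/4$. Otherwise $D+Q(\lambda)\ge2I$ on the plane. Since $D\mu=\mu$, we get $\mu'S(\lambda)\mu\le|\mu|^2/2$, and so $B(\lambda,\mu)\ge|\mu|^2/4=\omega/(2q)$. Take $q=\lceil(\omega/d)^{1/2}\rceil$ in (4.4). Monotonicity in $k_0$ completes the proof. □

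The gain beyond $d$ has a simple source in these examples. In an unbalanced layout, the sum of two means that PLS fits well can be a mean that PLS fits badly. Rotating the responses recovers the two summands.

## 5. Independent, identically distributed responses

Suppose now that the columns of $M$ are i.i.d. copies of a mean-zero vector $\mu$ with covariance $\Gamma$. Then $\mathrm E\,mm'=I_d\otimes\Gamma$, and the risk is unchanged when all the $N_s$ are conjugated by the same orthogonal matrix. Commuting weights therefore do no better than diagonal ones. Any gain must come from weights that do not commute.

**Theorem 5.1.** *For $d\ge2$ and $\omega\ge1$, we have $G^{iid}_{k_0}(d,1)=G^{iid}_1(d,\omega)=1$ and, with $K=2^{k_0}$,*

$$G^{iid}_{k_0}(d,\omega)\le2K^4\omega^{1/3}. \tag{5.1}$$

*Proof.* In a balanced design the risk is a sum over $s$ of terms that each depend only on the eigenvalues of $N_s$. Each $N_s$ may thus be taken diagonal.

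In a one-way layout, we may take $N_{\{1\}}$ diagonal and $N_\emptyset$ positive definite. Let $S_1,\dots,S_d$ be the diagonal blocks of the smoother obtained by setting $N_\emptyset=0$. Put $a=p^{-1/2}D^{-1/2}\mathbf 1$ and $\Phi=\mathrm{diag}(a'S_ja)$. By the Woodbury identity, the $j$-th diagonal block of $S(N)$ is

$$S_j-c_jS_jaa'S_j,\qquad c_j=\big[(N_\emptyset^{-1}+\Phi)^{-1}\big]_{jj}\in(0,1/\Phi_{jj}).$$

Hence $c_j=(\lambda^{-1}+\Phi_{jj})^{-1}$ for some $\lambda>0$, and this block is a univariate PLS smoother. Deleting the off-diagonal blocks of $S(N)$ cannot increase the risk, which equals

$$|S(N)|^2+\big|(I-S(N))(I_d\otimes D^{1/2}\Gamma^{1/2})\big|^2.$$

So there is no gain.

The proof of (5.1) has three steps. Fix $N$.

*First, choose a direction in response space.* Let $l=\lceil d/(2K)\rceil$, and let $\nu_s$ be the $l$-th smallest eigenvalue of $N_s$. Fix an ordered eigenbasis for each $N_s$. The vectors orthogonal to the first $l-1$ eigenvectors of every $N_s$ form a subspace of dimension greater than $d/2$. The nonnegative quadratic form $v\mapsto B(N,\mu v')$ has trace $B(N,M)$. The subspace therefore contains a unit vector $v$ with

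$$b:=B(N,\mu v')\le2B(N,M)/d.$$

Let $F,R,W$ refer to the mean matrix $\mu v'$. Put $u_s=P_sFv$.

*Second, choose scalar weights.* We claim that for each $s$ there is a $\lambda_s\ge\nu_s$ with

$$\|\lambda_su_s-P_sWv\|^2\le4\lambda_s\|P_sW\|\,\|P_sR\|. \tag{5.2}$$

Write $f=P_sF$. By (3.1), $P_sW=fN_s$. Since $\mu v'(I-vv')=0$,

$$\|f-u_sv'\|=\|P_sR(I-vv')\|\le\|P_sR\|. \tag{5.3}$$

If $\|u_s\|=0$, then (5.3) gives (5.2) with $\lambda_s$ the largest eigenvalue of $N_s$.

Otherwise, work in the eigenbasis of $N_s$. Let $\tau_j$ be the eigenvalues, $f_j$ the columns of $f$, and $v_j$ the coordinates of $v$. Then $\tau_j\ge\nu_s$ whenever $v_j\ne0$. Put

$$y=P_sWv-\nu_su_s=\sum_j(\tau_j-\nu_s)v_jf_j .$$

The function $\psi(x)=\|u_s\|\|x\|-\langle u_s,x\rangle$ is subadditive and positively homogeneous. Moreover,

$$\psi(v_jf_j)=\|v_ju_s\|\|f_j\|-\langle v_ju_s,f_j\rangle\le2\|f_j\|\,\|f_j-v_ju_s\|.$$

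By (5.3) and the Cauchy–Schwarz inequality,

$$\psi(y)\le2\sum_j\tau_j\|f_j\|\,\|f_j-v_ju_s\|\le2\|P_sW\|\,\|P_sR\|.$$

Take $\lambda_s=\nu_s+\|y\|/\|u_s\|$. The left side of (5.2) then equals $2(\lambda_s-\nu_s)\psi(y)$, which proves the claim.

*Third, trade variance for bias.* Let $t=\omega^{1/6}$ and

$$z=\sum_{s\colon\lambda_s>0}(t\lambda_s)^{-1/2}(\lambda_su_s-P_sWv).$$

When $\lambda_s=0$, (5.2) gives $P_sWv=0$. Hence

$$Q(\lambda/t)Fv=Wv/t+Q(\lambda/t)^{1/2}z.$$

The summands of $z$ are orthogonal. By (5.2) and (3.2), $\|z\|^2\le(4/t)\|W\|\|R\|\le4\omega^{1/2}b/t$. Since $\mu-Fv=Rv$, Lemma 3.1 gives

$$B(\lambda/t,\mu)\le(1+t^{-1}+\omega^{1/4}t^{-1/2})^2\,b\le18\omega^{1/3}B(N,M)/d.$$

Lemma 3.2(a,d) gives

$$V(\lambda/t)\le t^2V(\nu)\le2K^4\omega^{1/3}V(N)/d.$$

Use the weights $\lambda/t$ for every column, and note that $2K^4\ge18$. □

## 6. Constructing layouts that reward noncommuting weights

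**Theorem 6.1.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $\omega\ge1$,*

$$G^{iid}_{k_0}(d,\omega)\ge c\,\omega^{1/3}\quad(k_0\ge3),\qquad G_2^{iid}(d,\omega)\ge c\,\omega^{1/4}.$$

Matrix-weighted averages can take values that scalar-weighted averages cannot (Chamberlain and Leamer [9], James and Venables [11]). Here more is needed. The joint fit must do so while leaving the responses essentially unmixed at the cells with large counts.

The construction prescribes the spectra of two matrices and of their product, in a way that no pair of numbers can match. This type of obstruction is familiar from the hidden-variables problem in quantum mechanics (Bell [1]).

### 6.1. A pattern of cells

Consider $q\times q$ arrays with entries in $R^d$, where $q\ge38$. Given symmetric matrices $A_1,A_2>-I/q$, define

$$(Tg)_{ij}=g_{ij}+A_1g_{i+}+A_2g_{+j}, \tag{6.1}$$

where $+$ denotes summation over an index. Consider the two-way weights

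$$N_{\{1,2\}}=\lambda I,\qquad N_{\{k\}}=\lambda(I+qA_k)^{-1}\quad(k=1,2),\qquad\lambda>0. \tag{6.2}$$

They satisfy $Q(N)Tg=\lambda g$ whenever $g_{++}=0$. When $d=1$, every triple of positive weights has this form.

Select one *root row* and ten columns, called private columns $1,\dots,5$ and shared columns $1,\dots,5$. Mark the following cells as *heavy*:

- the ten cells where these columns meet the root row;
- $j$ more cells in private column $j$, each in a row of its own;
- $j$ more cells in shared column $j$, lying in the first $j$ of five *shared rows*.

Make a second copy of this pattern, with new rows and columns except that the shared rows are reused. The two copies occupy $37$ rows and $20$ columns. Call the other rows and columns *idle*. Let $\mathcal H$ be the set of $80$ heavy cells, and let $\mathcal P$ be the set of cells where a root row meets an idle column.

An array is *odd* if exchanging the two copies changes its sign. An odd array has total zero, and its sums over shared rows vanish. Let $\mathcal G$ be the set of odd arrays supported on $\mathcal H$.

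**Lemma 6.2.** *There are odd scalar arrays $\mu^1,\mu^2,\mu^3$, supported on $\mathcal H\cup\mathcal P$, and absolute constants $c_1,\delta>0$ with the following properties. Each $\mu^h$ is bounded by $c_1$ and is constant on the part of $\mathcal P$ in each root row.*

(a) *For every $d\ge2$ there are symmetric $0<A_1,A_2\le2I$ such that, for every $h$ and $v\in R^d$, some $g\in\mathcal G$ satisfies $Tg=\mu^hv$ on $\mathcal H\cup\mathcal P$. All entries of $g$ and $Tg$ have norm at most $c_1|v|$.*

(b) *If $d=1$, $A_1,A_2>-1/q$ and $g^1,g^2,g^3\in\mathcal G$, then $|Tg^h-\mu^h|\ge\delta$ for some $h$ at some cell of $\mathcal H\cup\mathcal P$.*

*Proof.* For $g\in\mathcal G$, record the following values of $Tg$ in the first copy. Let $a$ be its common value on $\mathcal P$. In private column $j$, let $x_j$ be its value in the root row and $y_j$ its sum over the other heavy cells. Let $b_j$ be $A_2$ times the sum of $g$ over that column. Define $\tilde x_j,\tilde y_j,\tilde b_j$ likewise for shared column $j$. Put

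$$Z=(I+A_1)^{-1},\qquad U=I+A_2^{-1}.$$

In private column $j$, the root entry of $g$ is $x_j-a-b_j$ and the other entries sum to $Z(y_j-jb_j)$. In a shared column the same holds with $I$ in place of $Z$. Therefore

$$b_j=(U+jZ)^{-1}(x_j-a+Zy_j),\qquad\tilde b_j=(U+jI)^{-1}(\tilde x_j-a+\tilde y_j). \tag{6.3}$$

Since $a$ is $A_1$ times the sum of $g$ over the root row,

$$Za=(I-Z)\Sigma,\qquad\Sigma=\sum_{j=1}^5(x_j+\tilde x_j-2a-b_j-\tilde b_j). \tag{6.4}$$

Conversely, any values $a,x_j,y_j,\tilde x_j,\tilde y_j$ define an odd array on $\mathcal H\cup\mathcal P$ when $y_j$ and $\tilde y_j$ are spread equally over their cells. Define $b_j,\tilde b_j$ by (6.3). If (6.4) holds, this array agrees with $Tg$ on $\mathcal H\cup\mathcal P$ for the following $g\in\mathcal G$. Its root entries are those just given, and its other entries are $Z(y_j/j-b_j)$ and $\tilde y_j/j-\tilde b_j$.

*Choice of the arrays.* Let

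$$\chi_2(x)=x^2-15x+48,\qquad\chi_3(x)=x^3-\tfrac{98}3x^2+\tfrac{896}3x-768.$$

Define $\alpha_j$ and $\beta_j$ by the partial fraction expansions

$$1+\sum_{j=1}^5\frac{\alpha_j}{x+j}=\frac{(x-2)^3(x-4)(x-8)}{\prod_{j=1}^5(x+j)},\qquad1+\sum_{j=1}^5\frac{\beta_j}{x+j}=\frac{\chi_2(x)\chi_3(x)}{\prod_{j=1}^5(x+j)}. \tag{6.5}$$

For scalar recorded values, regard $\Sigma$ as a linear combination of $I$, $(U+jZ)^{-1}$, $(U+jZ)^{-1}Z$ and $(U+jI)^{-1}$. For any given $a$, its coefficients can be prescribed freely by choosing $x_j$, $y_j$, $\tilde x_j$, $\tilde y_j$ in that order. Choose $\mu^1,\mu^2,\mu^3$ to have $a=0,0,1$ and, respectively,

$$\Sigma_1=I+\sum_j\alpha_j(U+jI)^{-1},\qquad\Sigma_2=I+\sum_j\beta_j(U+jZ)^{-1}Z,$$

$$\Sigma_3=2I+\tfrac12\sum_j\beta_j(U+jZ)^{-1}.$$

If $\Sigma_2=0$, then $\Sigma_3=2I-Z^{-1}/2$. The equation $Z=(I-Z)\Sigma_3$ is then equivalent to

$$(2Z-I)(3Z-I)=0. \tag{6.6}$$

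*Proof of (a).* Take $U=\mathrm{diag}(2,4)$ for $d=2$ and $U=\mathrm{diag}(2,4,8)$ for $d=3$. In both cases take $Z^{-1}=2I+\mathbf 1\mathbf 1'/d$. Then $0<A_1,A_2\le2I$, equation (6.6) holds, and $\Sigma_1=0$.

The characteristic polynomial of $Z^{-1}U$ is $\chi_d$. Since $(U+jZ)^{-1}Z=(Z^{-1}U+jI)^{-1}$, the Cayley–Hamilton theorem and (6.5) give $\Sigma_2=0$. So (6.4) holds for every $\mu^hv$. For larger $d$, take direct sums of these two blocks. The formulas for $g$ do not involve $q$, which gives the uniform bound.

*Proof of (b).* Now $0<Z<38/37$, and $U>1$ or $U<-37$. When $A_2=0$, read $U=\infty$ and $b_j=\tilde b_j=0$. All denominators in (6.3) are at least $1$ in absolute value.

If no $\delta$ exists, take a sequence of counterexamples with errors tending to zero. Along a subsequence, $Z$ converges and $U$ converges in $[-\infty,\infty]$. The limits satisfy (6.4) for all three arrays.

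The third equation excludes $Z=1$, so $\Sigma_1=\Sigma_2=0$. From $\Sigma_1=0$ we get $U\in\{2,4,8\}$. From $\Sigma_2=0$ we get $Z\ne0$ and $(\chi_2\chi_3)(U/Z)=0$. By (6.6), $1/Z\in\{2,3\}$, so

$$U/Z\in\{4,6,8,12,16,24\}.$$

The roots of $\chi_2$ are irrational. The values of $3\chi_3$ at these six points are $-96$, $192$, $128$, $-480$, $-768$ and $4224$. This is a contradiction. □

### 6.2. Proof of Theorem 6.1

Let $\mu^*=\sum_h\epsilon_h\mu^h$, where the $\epsilon_h$ are independent symmetric signs. Let $\gamma$ be a large integer. We construct a three-way layout of imbalance $\gamma^3$ and a two-way layout of imbalance $\gamma^4$. In each, $r_{joint}=O(d)$, while the univariate oracle risk is at least a constant times $\gamma$. The constants are absolute. Since the gain is always at least $1$ and $G^{iid}_{k_0}$ is monotone in $k_0$ and $\omega$, this proves the theorem.

*Three covariates.* Take $\gamma^3+1$ layers, each of size $38\times38$. In the first two layers, use the count $\gamma^3$ on $\mathcal H$ and the count $\gamma$ on $\mathcal P$. All other counts are $1$.

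Identify an odd array $f$ with the three-way array that equals $f$ in layer $1$, $-f$ in layer $2$ and $0$ elsewhere. These arrays form a subspace that is invariant under $D$ and the $P_s$. On it, $P_{s\cup\{3\}}$ acts as the two-way projection $P_s$, and the other projections vanish. Let the columns of $M$ be i.i.d. copies of $\mu^*$.

For the joint fit, take $\lambda=\gamma^{3/2}$ and the matrices of Lemma 6.2(a). Give $\{1,2,3\}$, $\{1,3\}$ and $\{2,3\}$ the weights (6.2), and give every other term the weight $\lambda I$. By linearity, some $g\in\mathcal G$ with entries $O(d^{1/2})$ has $Tg=M$ on $\mathcal H\cup\mathcal P$. Lemma 3.1 with $u=Tg$ and $\beta=\lambda g$ gives $B=O(d)$. Since $Q(N)\ge\lambda I/77$, Lemma 3.2(b) with $n_*=1$ gives $V=O(d)$.

Suppose that, along a sequence $\gamma\to\infty$, some scalar weights $\{\lambda_s\}$ have univariate risk $o(\gamma)$. Write $Q$ for their total penalty. By Lemma 3.2(c), $\lambda_s/\gamma\to\infty$ whenever $3\in s$. The squared bias at $\mu^*$ is the sum of the squared biases at the $\mu^h$, so each of these is $o(\gamma)$.

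For the mean $\mu^h$, split $W$ into its part $W^{\mathcal H}$ on $\mathcal H$ and the remainder $W^c$. Invert $Q$ on the invariant subspace. By (6.2), $Q^{-1}W^{\mathcal H}=Tg^h$ for some $g^h\in\mathcal G$, with scalars $A_1,A_2>-1/q$ that do not depend on $h$. Equation (3.1) becomes

$$Tg^h-\mu^h=-R-Q^{-1}W^c. \tag{6.7}$$

The counts on $\mathcal H\cup\mathcal P$ are at least $\gamma$, so $R\to0$ there. The counts off $\mathcal H$ are at most $\gamma$, so $|W^c|^2=o(\gamma^2)$ and $Q^{-1}W^c\to0$. This contradicts Lemma 6.2(b).

*Two covariates.* Take $q=\gamma$. Use the count $\gamma^4$ on $\mathcal H$. Use the count $\gamma$ on $\mathcal P$ and wherever an idle row meets an idle column. The remaining $O(\gamma)$ cells have count $1$. Let the columns of $M$ be i.i.d. copies of $\gamma^{-1/2}\mu^*$.

For the joint fit, use (6.2) with $\lambda=\gamma^{5/2}$ and $N_\emptyset=\lambda I$. Now $g$ and $M-Tg$ have entries $O((d/\gamma)^{1/2})$, and $M-Tg$ vanishes wherever the count exceeds $1$. Lemma 3.1 again gives $B=O(d)$. Lemma 3.2(b) gives

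$$V\le80d+d\gamma^{-3}\big[\gamma^2+2\gamma(1+2\gamma)^2\big]=O(d).$$

Suppose again that scalar weights have risk $o(\gamma)$. Consider contrasts among idle rows, contrasts among idle columns, and their products. For large $\gamma$ and each $s\ne\emptyset$, these give a subspace of the range of $P_s$, of dimension at least $\gamma-38$, on which $f'Df\ge\gamma|f|^2/2$. By (3.3), $\lambda_s/\gamma\to\infty$.

At the unscaled mean $\mu^h$ the squared bias is $o(\gamma^2)$. Thus (6.7) holds with $|W^c|^2=o(\gamma^3)$, and $R\to0$ on $\mathcal H$. At a heavy cell, $Q^{-1}W^c$ is a combination of a row mean and a column mean of $W^c$ with coefficients $o(1/\gamma)$. These means are at most $|W^c|/\gamma^{1/2}=o(\gamma)$ in absolute value. So (6.7) tends to zero on $\mathcal H$.

On $\mathcal P$, each term on the right of (6.7) has sum of squares $o(\gamma)$. The left side has the same absolute value at all $2(\gamma-20)$ cells of $\mathcal P$, so it tends to zero there as well. This again contradicts Lemma 6.2(b). □

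This gain does not come from information shared among the responses. When the columns are i.i.d., the best linear estimator treats them separately. That estimator is generally not a PLS estimator, and noncommuting weights can come much closer to its risk than scalar weights can.

## 7. Adaptive estimators

Fix a nominal layout and a fixed or random $M$. Add a nominal covariate with $J$ levels, and repeat the counts at each level. Let the vectorized mean at level $j$ be a non-random $m_j$, where

$$J^{-1}\sum_{j\le J}m_j\to0,\qquad J^{-1}\sum_{j\le J}m_jm_j'\to\mathrm E\,mm'. \tag{7.1}$$

For fixed $M$, the choice $m_j=(-1)^jm$ satisfies (7.1). For random $M$ with mean zero, so does almost every sequence of independent draws.

In the enlarged layout, let $z$ be the vector of cell averages multiplied by the square roots of the counts. Up to normalization, the estimated risk of [5] is

$$\hat r(N)=\operatorname{tr}\big[S(N)^2+(I-S(N))^2(zz'-I)\big].$$

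The *adaptive joint estimator* uses measurable weights that minimize $\hat r$ to within $1$ over all $N$. The *adaptive separate estimator* does the same over diagonal $N$, which amounts to adapting each column by itself.

**Theorem 7.1.** *Under (7.1), the risks of the adaptive joint and separate estimators, divided by $J$, converge as $J\to\infty$ to the values $r_{joint}$ and $r_{sep}$ of the original layout.*

*Proof.* At level $j$, $z_j=\xi_j+e_j$, where $\xi_j=\tilde D^{1/2}m_j$ and the $e_j$ are i.i.d. with mean $0$ and covariance $I$. The weights split into two freely varying families $N^{(1)}$ and $N^{(0)}$, according to whether $s$ contains the new covariate. The smoother applies $S(N^{(1)})$ to each $z_j-\bar z$ and $S(N^{(0)})$ to $\bar z$.

By (7.1) and the law of large numbers, the centered empirical second moment matrix of the pairs $(\xi_j,e_j)$ converges in $L^1$. Its limit is block diagonal, with blocks $\tilde D^{1/2}\mathrm E(mm')\tilde D^{1/2}$ and $I$. Also $|\bar\xi|^2+\mathrm E|\bar e|^2\to0$.

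Every smoother lies between $0$ and $I$. Hence, if $X(N)$ is either the loss or the estimated risk,

$$\mathrm E\sup_N\big|J^{-1}X(N)-V(N^{(1)})-B(N^{(1)},M)\big|\to0.$$

As in Theorem 6.2 of [5], minimizing over either class of weights gives the result. □

## 8. Scope and open cases

The lower bounds concern the most favorable layouts and means. Their constants were not optimized, and the layouts of Section 6 need very large imbalance. They do not indicate the gain to be expected from typical data.

Two questions about i.i.d. columns remain open. For nominal two-way layouts, Theorems 5.1 and 6.1 leave the exponent of $\omega$ between $1/4$ and $1/3$. For ordinal covariates, (4.1) applies, but the proof of (5.2) uses the fact that each penalty is a projection. The cube-root bound is therefore not established in that case.
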